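# MANIFOLD FITTING BY THE ENTIRE RIDGE: TRUNCATION AND TRANSFORMATION REMOVE ALL SINGULAR POINTS

Claude

*Autonomous unpublished manuscript*

The ridge of a kernel density estimator is a standard estimator of a manifold observed with noise. It contains singular points unrelated to the manifold, so existing guarantees cover only a part of the ridge, selected by an oracle tube or a density cutoff. We prove that selection becomes unnecessary once the kernel is smoothly truncated and the density is transformed by a logarithm or a negative power. First, the entire ridge is then a compact embedded manifold isotopic to the true one. For continuous sampling densities, its reach is at least $(1-\theta)\tau$, where $\tau$ is the true reach and $\theta>0$ is arbitrary. Second, for negative powers its Hausdorff error is of order $(\log n/n)^{2/d}+(\sigma^2\log n/n)^{2/(d+4)}+\sigma^2$, where $d$ is the intrinsic dimension and $\sigma$ is the size of the noise vector. This rate is minimax for $\sigma\lesssim(\log n/n)^{1/(d+2)}$, and no constant depends on the ambient dimension. Third, neither modification can be dropped, and the logarithm is the only member of the power family that works for all sampling densities bounded above and below.

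*Keywords and phrases:* Manifold fitting, ridge estimation, nonlinear transformation, reach, minimax rate.

## 1. Introduction.

High-dimensional observations often gather around a manifold of much lower dimension. Manifold fitting seeks to reconstruct this manifold in the ambient space from data

$$x_i=\tilde x_i+\epsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where the $\tilde x_i$ lie on an unknown $d$-dimensional manifold $\mathcal M\subset\mathbb R^D$. A satisfactory output is itself a manifold, has the topology of $\mathcal M$, lies close to $\mathcal M$, and has nearly the same reach.

The ridge of a kernel density estimator (KDE) is an attractive candidate, because it is defined by one explicit equation (Ozertem and Erdogmus, 2011; Genovese et al., 2014). However, that equation also has solutions far from $\mathcal M$. Yao and Zhai (2021) called them *singular points* and proposed two changes to the estimator: truncate the kernel, and compose the density with a concave function. They showed that the transformation can only shrink the ridge. This does not tell us whether every singular point disappears, or whether every genuine ridge point survives. We answer both questions.

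### 1.1. *The Estimator in a Nutshell.*

We study the ridge of

$$f_q\Big(\sum_{i=1}^n\big(1-|x-x_i|^2/r^2\big)_+^m\Big),\qquad f_q(t)=t^q/q,\quad f_0(t)=\log t,$$

over the whole set where the sum is positive, with $m$ of order $\log^2 n$.

Each nearby observation attracts $x$, and the gradient is proportional to the weighted mean of these attractions. We show that, at a ridge point with $q\le0$, the variance of the attractions in any direction is at least a positive multiple of their squared mean. Because of the truncation, a point off $\mathcal M$ sees only one almost flat piece of $\mathcal M$. All the attractions then have nearly the same component towards that piece. Their variance is too small, and the point cannot be on the ridge.

### 1.2. *Main Contributions.*

1. We give a deterministic, dimension-free bound on the distance from every ridge point to $\mathcal M$ (Theorem 4.2).
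2. We prove that the entire ridge is a manifold isotopic to $\mathcal M$, with optimal Hausdorff error and almost no loss of reach (Theorem 3.1). It requires no cutoff, tube, initial manifold or preliminary tangent estimate.
3. We show what fails without the modifications (Theorem 4.3). The untruncated Gaussian kernel can keep distant singular points under every transformation. Powers $q>0$ keep an open set of them. Each power $q<0$ opens a hole in the ridge at a sufficiently large jump of the sampling density.

### 1.3. *Notations.*

We write $|\cdot|$ for the Euclidean norm. Matrices and derivatives are measured in operator norm, including in $C^j$ norms. Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_D$. For $y\in\mathcal M$, $\Pi_y^\perp$ is the projection onto the normal space at $y$. The nearest-point map onto $\mathcal M$ is $\pi$, and Haus is the Hausdorff distance.

### 1.4. *Related Work.*

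Genovese et al. (2014) showed that, within a neighborhood of $\mathcal M$, the population ridge is at distance $O(\sigma^2\log(1/\sigma))$ from $\mathcal M$. Zhai, Chen and Yao (2023) studied the family $f_q$ and proved that its ridges are nested.

The closest work is Qiao and Yao (2026). For Gaussian noise and a continuous sampling density, they intersect the log-ridge of the Gaussian KDE with a superlevel set. They obtain a normal graph over $\mathcal M$ with error

$$O_P\big(h^2+\sigma^2+h\sqrt{\log n/(nh^d)}\big),$$

which is minimax when $\sigma\asymp(\log n/n)^{1/(d+2)}$. This bound does not improve for smaller noise, its constants may depend on $D$, and they give no bound on the reach. We remove the cutoff and these three limitations. Like them, we solve the ridge equation by a contraction on each normal fiber.

Among other constructions, Fefferman et al. (2021) obtain error $Cds^2/\tau$ and reach $c\tau/d^6$ under $N(0,s^2I)$ noise. A preliminary projection lets them tolerate more noise than we do when $D$ is large. Yao et al. (2023) obtain error $O(s^2\log(1/s))$ from order $s^{-(d+3)}$ samples, and Li and Yao (2026) obtain $O(s^2)$ from order $s^{-(3d+5)}$ samples. Polynomial weights like ours, with a fixed exponent, appear in Fefferman et al. (2018) and Yao and Xia (2019).

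The individual terms of our rate are familiar. The noiseless rate $(\log n/n)^{2/d}$ is minimax (Kim and Zhou, 2015), and Aamari and Levrard (2018) attain it by an isotopic triangulation. The second term appears in Puchkin and Spokoiny (2022) for bounded, nearly normal noise. The new point is that an unedited ridge attains these rates, together with the isotopy type and nearly the full reach.

## 2. Manifold Estimation.

### 2.1. *Ridge Definition.*

**DEFINITION 2.1.** Let $u$ be a $C^2$ function on an open subset of $\mathbb R^D$. A point $x$ belongs to the ridge $R(u)$ if $\lambda_{d+1}(\nabla^2u(x))<0$ and $\nabla u(x)$ is orthogonal to the last $D-d$ vectors of some ordered orthonormal eigenbasis of $\nabla^2u(x)$.

REMARK. When eigenvalues tie, this is the most inclusive convention. The singular points exhibited in Theorem 4.3 qualify for every ordered eigenbasis.

### 2.2. *The Model.*

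**ASSUMPTION 2.2.** *$\mathcal M$ is a compact $C^2$ submanifold without boundary, of dimension $1\le d<D$ and reach at least $\tau$. The pairs $(\tilde x_i,\epsilon_i)$ are i.i.d., and $\tilde x_i$ has a density $\rho$ on $\mathcal M$ with $0<\rho_-\le\rho\le\rho_+$.*

**ASSUMPTION 2.3.** *We have $\mathrm E[\exp(|\epsilon_i|^2/\sigma^2)\mid\tilde x_i]\le2$. Given $\tilde x_i$, the law of $\epsilon_i$ is invariant under reflection in the tangent space at $\tilde x_i$. The value $\sigma=0$ means that there is no noise.*

REMARK. The noise law is unknown and may vary along $\mathcal M$. Isotropic noise and symmetric noise in the normal space both have the required invariance. For $N(0,s^2I_D)$ one may take $\sigma=2s\sqrt D$.

## 3. The Truncated Estimator.

### 3.1. *Parameter Setup.*

For a bandwidth $h>0$, set

$$m=\lceil16\log^2n\rceil,\qquad r=h\sqrt{2m},\qquad \hat p(x)=\sum_{i=1}^n\Big(1-\frac{|x-x_i|^2}{r^2}\Big)_+^m. \tag{2}$$

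The kernel is close to the Gaussian kernel of bandwidth $h$ and vanishes beyond radius $r$. It is a smooth counterpart of the two-parameter kernel of Yao and Zhai (2021). Our estimator is

$$\hat R=R(f_q\circ\hat p),$$

where $f_q\circ\hat p$ is defined on all of $\{\hat p>0\}$. Put $\sigma_q=\sigma$ for $q\ne0$, $\sigma_0=\sigma\log^{3/2}n$, and

$$h_*=\max\Big\{\Big(\frac{\log n}{n}\Big)^{1/d},\ \Big(\frac{\sigma^2\log n}{n}\Big)^{1/(d+4)},\ \sigma_q\Big\}.$$

Fix any $\alpha>0$. We consider

$$n\ge n_0,\qquad Ah_*\le h\le n^{-\alpha}. \tag{3}$$

### 3.2. *Ridge-Estimator Analysis.*

**THEOREM 3.1.** *Let Assumptions 2.2 and 2.3 hold.*

*(i) There is $q_0>0$ such that, for each $q\in[-q_0,0]$, there are $A,C,n_0$ with the following property. Under (3), with probability at least $1-n^{-2}$, the entire ridge $\hat R$ is a compact embedded $C^{m-3}$ manifold isotopic to $\mathcal M$, and*

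$$\mathrm{Haus}(\hat R,\mathcal M)\le Ch^2,\qquad \mathrm{reach}(\hat R)\ge 1/C.$$

*(ii) If $\rho$ is continuous, the same holds for every $q\le0$. Moreover, for each $\theta\in(0,1)$, $A$ and $n_0$ can be chosen so that*

$$\mathrm{Haus}(\hat R,\mathcal M)\le(1+\theta)\frac{dh^2}{2\tau},\qquad \mathrm{reach}(\hat R)\ge(1-\theta)\tau.$$

*The number $q_0$ depends only on $d,\tau,\rho_\pm$. The other constants may also depend on $\alpha,q,\theta$, and in (ii) $n_0$ may depend on the modulus of continuity of $\rho$. None depends on $D$ or $\sigma$.*

The proof is in Appendix B.

REMARK. For $q<0$ and $h=Ah_*$, the error is of order

$$\Big(\frac{\log n}{n}\Big)^{2/d}+\Big(\frac{\sigma^2\log n}{n}\Big)^{2/(d+4)}+\sigma^2. \tag{4}$$

In particular, order $\sigma^{-(d+2)}\log(1/\sigma)$ observations give error $O(\sigma^2)$. For the logarithm, the last term of (4) becomes $\sigma^2\log^3n$.

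When $\sigma\lesssim(\log n/n)^{1/(d+2)}$, the last term of (4) is dominated by the second. The standard bump construction then shows that (4) cannot be improved. We include it in Appendix C for completeness.

**PROPOSITION 3.2.** *Suppose that $\sigma\le1$ and that the uniform density of the $d$-sphere of radius $2\tau$ lies in $(\rho_-,\rho_+)$. For large $n$ and any estimator, there is a law satisfying Assumptions 2.2 and 2.3, with uniformly Lipschitz density, under which the Hausdorff error is at least $c$ times the sum of the first two terms of (4) with probability at least $c$.*

### 3.3. *Confidence Regions and Choice of Bandwidth.*

In case (ii), the tube of radius $(1+\theta)dh^2/(2\tau)$ around $\hat R$ covers $\mathcal M$ itself with probability at least $1-n^{-2}$.

The explicit constant also allows adaptation to unknown $\sigma$ and $\rho$ by a Lepski-type rule. Consider dyadic $h\in[1/n,n^{-\alpha}]$. Call $h$ acceptable if $\hat R_h$ is a compact manifold of reach at least $(1-\theta)\tau$ which, for each larger $h'$ in the grid, is isotopic to $\hat R_{h'}$ and within Hausdorff distance $2dh'^2/\tau$ of it.

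Suppose $2Ah_*\le n^{-\alpha}$. By a union bound, the least grid point $\bar h\ge Ah_*$ is acceptable with probability at least $1-1/n$. The smallest acceptable bandwidth therefore gives the correct isotopy type, reach at least $(1-\theta)\tau$, and error at most $3d\bar h^2/\tau=O(h_*^2)$.

## 4. Transformation and Singular Points.

### 4.1. *The Weighted-Covariance Form.*

Fix $x$ with $\hat p(x)>0$. For the *active* indices, those with $|x-x_i|<r$, define

$$a_i=1-\frac{|x-x_i|^2}{r^2},\qquad \omega_i=\frac{a_i^m}{\hat p(x)},\qquad S_i=\frac{x_i-x}{h^2a_i}.$$

Let $\mathrm E_\omega$ and $\mathrm{Var}_\omega$ denote mean and variance under the weights $\omega_i$. Put

$$\kappa=\frac{1-qm}{m-1}.$$

For $q\le0$ we have $\kappa\ge\max\{|q|,1/m\}$.

**LEMMA 4.1.** *If $x\in\hat R$, then for every vector $e$,*

$$\mathrm{Var}_\omega\langle S,e\rangle\ge\kappa\,\big(\mathrm E_\omega\langle S,e\rangle\big)^2.$$

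### 4.2. *Confinement of the Ridge.*

**THEOREM 4.2.** *Let $n\ge16$ and $q\le0$. Let $x_1,\dots,x_n$ be arbitrary points within distance $\delta\le r$ of $\mathcal M$. Then every $x\in\hat R$ satisfies*

$$\mathrm{dist}(x,\mathcal M)\le3\big(1+\kappa^{-1/2}\big)\Big(\delta+\frac{8r^2}{\tau}\Big).$$

Both statements are proved in Appendix A.

REMARK. For $q=-1$ the bound is at most $6\delta+48r^2/\tau$, whatever the dimensions, the sampling design or the noise. It applies to any solution of the ridge equation, however that solution was found.

### 4.3. *Necessity of the Two Modifications.*

**THEOREM 4.3.** *Let Assumptions 2.2 and 2.3 hold.*

*(a) (No truncation.) Fix a smooth $\mathcal M$ whose reduced homology over some field is nonzero in a degree less than $d$, for example a torus. Suppose that the $x_i$ have a Lebesgue density, $\sigma\sqrt{\log n}\to0$ and $h\to0$. Let $\hat p_G$ be the Gaussian KDE and let $0<t<\tau$. With probability tending to one, there is a point at distance more than $t$ from $\mathcal M$ that lies in $R(f\circ\hat p_G)$ for every $C^2$ function $f$ with $f'>0$.*

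*(b) (Too little concavity.) If $q>1/m$, then $\hat R$ has nonempty interior for every data set. For fixed $q>0$, under (3) with $A,n_0$ large, $\mathrm{Haus}(\hat R,\mathcal M)\ge r/2$ with probability at least $1-n^{-2}$.*

*(c) (Too much concavity.) For each $q<0$ there are a two-valued density on a sphere and $c>0$ such that, under (3) with $A,n_0$ large, $\mathrm{Haus}(\hat R,\mathcal M)\ge ch$ with probability at least $1-n^{-2}$.*

The proof is in Appendix C.

REMARK. Part (b) includes the untransformed density, $q=1$. Together with Theorem 3.1(i), parts (b) and (c) show that $q=0$ is the only fixed power giving error $O(h^2)$ for every density bounded above and below.

## 5. Discussion.

Truncation and transformation do more than improve a constant. Without either one the entire ridge can fail to be the right set, and with both it is a minimax estimator that preserves topology and nearly preserves reach.

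The analysis has limits. The constants $A$ and $n_0$ may grow quickly with $d$. Background clutter is excluded, since an isolated outlier is a mode of $\hat p$. We do not claim that the term $\sigma^2$ is optimal for larger noise. Finally, the results concern the solution set of the ridge equation and say nothing about the convergence of a particular iteration.

## APPENDIX A: PROOFS OF LEMMA 4.1 AND THEOREM 4.2

**Proof of Lemma 4.1.** Let $\bar S=\mathrm E_\omega S$. Differentiating (2) gives $\nabla(f_q\circ\hat p)=\hat p^{\,q}\bar S$ and

$$\nabla^2(f_q\circ\hat p)=\hat p^{\,q}\big(\Gamma-h^{-2}\mathrm E_\omega[a^{-1}]\,I\big),\qquad \Gamma=\Big(1-\frac1m\Big)\mathrm E_\omega[SS^T]-(1-q)\bar S\bar S^T.$$

At a ridge point, some unit eigenvector $e_D$ for the smallest eigenvalue of $\Gamma$ is orthogonal to $\bar S$. Hence

$$\lambda_D(\Gamma)=(1-1/m)\,\mathrm E_\omega\langle S,e_D\rangle^2\ge0.$$

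Thus $e^T\Gamma e\ge0$ for every $e$, which rearranges to the claim. ∎

**Proof of Theorem 4.2.** Write $\|\cdot\|_\omega$ for the $L^2(\omega)$ norm.

We first show that $1/a_i$ is almost constant under $\omega$. Let $X_i=(\max_ja_j)/a_i\ge1$, so that $\omega_i\le X_i^{-m}$. The function $(X-1)^2X^{-m}$ decreases for $X\ge m/(m-2)$. Also $n^{1/m}\ge m/(m-2)$, because $(m/(m-2))^m\le16$. Splitting the indices at $X_i=n^{1/m}$ gives

$$\|X-1\|_\omega^2\le(n^{1/m}-1)^2+n\cdot(n^{1/m}-1)^2n^{-1}.$$

Since $m\ge16\log^2n$, it follows that

$$\|X-1\|_\omega\le\frac{2\log n}{m}\le\frac1{2\sqrt m}\le\frac{\sqrt\kappa}2. \tag{5}$$

Now let $x\in\hat R$ with $t=\mathrm{dist}(x,\mathcal M)>0$. Let $y\in\mathcal M$ be a nearest point, and let $e=(y-x)/t$, a unit normal at $y$. Put $o_i=\langle x_i-y,e\rangle$. Then $\langle S_i,e\rangle$ is a common positive multiple of $(t+o_i)X_i$. Lemma 4.1 gives

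$$\sqrt\kappa\,\big(t-\|oX\|_\omega\big)\le\sqrt\kappa\,\mathrm E_\omega[(t+o)X]\le\big(\mathrm{Var}_\omega[(t+o)X]\big)^{1/2}\le t\|X-1\|_\omega+\|oX\|_\omega.$$

Using (5), with the maximum taken over active indices, we obtain

$$t\le2(1+\kappa^{-1/2})\|oX\|_\omega\le2(1+\kappa^{-1/2})\Big(\|o\|_\omega+\frac{\max_i|o_i|}{2\sqrt m}\Big). \tag{6}$$

Choose $\tilde x_i\in\mathcal M$ with $|x_i-\tilde x_i|\le\delta$. We have $t\le r+\delta\le2r$, so $|\tilde x_i-y|\le4r$ for active $i$. Federer's inequality, (G1) below, yields

$$|o_i|\le|x_i-\tilde x_i|+8r^2/\tau. \tag{7}$$

Combining (6) and (7) proves the theorem. ∎

## APPENDIX B: PROOF OF THEOREM 3.1

### B.1. Preliminaries.

We use the following standard facts (Federer, 1959; Niyogi, Smale and Weinberger, 2008). Their constants do not depend on $D$.

* **(G1)** A compact submanifold has reach at least $\tau$ if and only if $|\Pi_y^\perp(y'-y)|\le|y'-y|^2/(2\tau)$ for all its points $y,y'$.
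* **(G2)** We have $\|\Pi_y^\perp-\Pi_{y'}^\perp\|\le C|y-y'|/\tau$. For $y\in\mathcal M$ and $t\le\tau/4$, the volume of $\mathcal M\cap B(y,t)$ lies between $ct^d$ and $Ct^d$.
* **(G3)** The second fundamental form has norm at most $1/\tau$. In a ball of radius $c\tau$ about $y$, $\mathcal M$ is a graph over its tangent space at $y$.

We also use Bernstein's inequality in Hilbert space (Pinelis, 1994). If $V_1,\dots,V_n$ are independent, centered, and satisfy $\mathrm E|V_i|^k\le\frac12k!\,\varsigma^2B^{k-2}$ for all $k\ge2$, then

$$\mathrm P\Big(\Big|\sum_iV_i\Big|\ge2\varsigma\sqrt{nu}+2Bu\Big)\le2e^{-u}. \tag{8}$$

*Coordinates.* Fix $y\in\mathcal M$ with tangent space $T$, and write $z^\perp=\Pi_y^\perp z$. Write $x=y+hz$ with $z=v+w$, $v\in T$, $w\in T^\perp$. For a constant $L\ge1$, let

$$\mathcal C=\{|v|\le L,\ |w|\le1\}.$$

Set

$$\xi_i=\frac{\tilde x_i-y}h,\qquad\zeta_i=\frac{\epsilon_i}h,\qquad Z_i=\xi_i+\zeta_i,\qquad N=nh^d,\qquad s=\frac\sigma h,\qquad\eta=A^{-1/2}.$$

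By (G1) and (G2), $|\xi_i^\perp|\le h|\xi_i|^2/(2\tau)$ and $\mathrm Ee^{-|\xi_i|^2/10}\le Ch^d$. Condition (3) gives

$$s\le1/A,\qquad N\ge A\log n,\qquad s\sqrt{\log n/N}\le\eta h. \tag{9}$$

Constants $c,C$ may depend on $L$ but never on $A$. We choose $L$ first, then $A$, and then $n_0$. In particular, we may assume $h\le\eta$ and $1/m\le\eta$.

By (G2), (G3) and a smooth cutoff, there is a $C^2$ map $g:T\to T^\perp$ whose graph agrees with $(\mathcal M-y)/h$ in the ball of radius $c\tau/h$, such that

$$g(0)=0,\qquad Dg(0)=0,\qquad\|D^2g(u)\|\le\frac h\tau(1+Ch|u|)\quad\text{for all }u\in T. \tag{10}$$

Let $\varrho(u)=\rho(y+h(u+g(u)))$ when $u+g(u)$ is in that ball, and $\varrho(u)=\rho(y)$ otherwise.

*The kernel.* Let $k(u)=(1-u/m)_+^m$, and define

$$K(z)=k(|z|^2/2),\qquad K_1(z)=-k'(|z|^2/2),\qquad\Phi(z)=e^{-|z|^2/2}.$$

For $j\le8$ and $u\ge 0$,

$$|k^{(j)}(u)|\le Ce^{-u},\qquad|k^{(j)}(u)-(-1)^je^{-u}|\le C(1+u)^2e^{-u}/m.$$

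The second bound follows from Taylor expansion when $u\le\sqrt m$, and from the first bound otherwise. Consequently, for $F\in\{K,K_1,\Phi\}$ and $j\le6$,

$$\begin{gathered}\|D^jF(z)\|+m\|D^j(F-\Phi)(z)\|\le Ce^{-|z|^2/3},\\ \|D^jF(z)-D^jF(z')\|\le C|z-z'|\big(e^{-|z|^2/3}+e^{-|z'|^2/3}\big).\end{gathered} \tag{11}$$

We also record that

$$|\xi|^2\le3\big(|z-\xi-\zeta|^2+|z|^2+|\zeta|^2\big). \tag{12}$$

For $z\in\mathcal C$, this gives $e^{-|z-\xi-\zeta|^2/3}\le Ce^{-|\xi|^2/9+|\zeta|^2/3}$.

The rescaled density and its normal gradient along $T$ are

$$P(z)=\frac1N\sum_iK(z-Z_i),\qquad\beta(v)=\nabla_wP(v,0)=\frac1N\sum_iK_1(v-Z_i)\,Z_i^\perp.$$

We compare them with

$$Q(v)=\int_T\Phi(v-u)\varrho(u)\,du,\qquad\beta_0(v)=\int_T\Phi(v-u)g(u)\varrho(u)\,du.$$

### B.2. The Stochastic Estimates.

The proof needs $P$ only to constant accuracy. Only $\beta$ is needed to accuracy $h$, and its summands carry the small factor $Z_i^\perp$.

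**LEMMA B.1.** *For $A,n_0$ large, with probability at least $1-n^{-2}$, the following hold simultaneously for all $y\in\mathcal M$:*

1. $\max_i|\epsilon_i|\le2\sigma\sqrt{\log n}$;
2. $\#\{i:|Z_i|\le2\}\ge cN$;
3. $N^{-1}\sum_i\exp(-|\xi_i|^2/10+A|\zeta_i|^2)\le C$;
4. $\|P-\Phi(w)Q(v)\|_{C^5(\mathcal C)}\le C\eta$;
5. $\|\beta-\beta_0\|_{C^3(|v|\le L)}\le C\eta h$.

**Proof.** *Claims 1 and 2.* Claim 1 fails with probability at most $2n^{-3}$, by Markov's inequality. For each point $y'$ of an $(h/2)$-net of $\mathcal M$, the event $\{|\tilde x_i-y'|\le h/2,\ |\epsilon_i|\le h\}$ has probability at least $ch^d$. Chernoff's bound and $N\ge A\log n$ give Claim 2.

*Uniformity.* The sums to which we apply Bernstein's inequality are indexed by $y$, by $v\in T$ with $|v|\le L$, and by at most five unit tangent directions of differentiation. By (G2), this index set has an $n^{-10}$-net of size $n^C$, with $C$ independent of $D$. Each summand is Lipschitz in the index with constant at most $Cn^5$. It therefore suffices to apply (8) with $u=C\log n$ at each net point.

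*Claim 3.* Restrict the $i$th summand to the event $|\epsilon_i|\le2\sigma\sqrt{\log n}$. It is then bounded by $B=n^{4As^2}\le n^{4/A}$. Its mean is at most $Ch^d$, because $As^2\le1$. Hence the sum is at most $CN+CB\log n$.

If $4As^2\log n\le1$, then $B\le e$. Otherwise, (9) gives, for $A\ge4/\alpha$ and large $n$,

$$\frac N{\log n}\ge\frac{s^2}{h^2}\ge\frac{n^{2\alpha}}{4A\log n}\ge B.$$

In both cases $B\log n\le CN$, which proves the claim.

*Claim 4.* All errors in this step are in $C^5(\mathcal C)$. By (11), (12), Claim 3 and the bound $|\zeta|e^{|\zeta|^2/3}\le C\eta e^{A|\zeta|^2}$, replacing $Z_i$ by $\xi_i$ changes $P$ by at most $C\eta$. Replacing $K$ by $\Phi$ then costs $C/m$. Next,

$$\Phi(z-\xi)=\Phi(w)\,\Phi(v-\xi)\,e^{\langle w,\xi^\perp\rangle}.$$

The last factor differs from $1$ by at most $Ch(1+|\xi|)^6e^{|\xi|}$ in $C^5$. By Claim 3, dropping it costs $Ch$.

We are left with $\Phi(w)N^{-1}\sum_i\Phi(v-\xi_i)$. The summands and their derivatives are bounded and have second moments at most $Ch^d$. Replacing the sum by its mean therefore costs $C\sqrt{\log n/N}\le C\eta$.

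Finally, compute $h^{-d}\mathrm E\Phi(v-\xi)$ in the chart $\xi=u+g(u)$. There $|g(u)|\le Ch|u|^2$ and the Jacobian is $1+O(h|u|)$. The complement of the chart contributes $O(h^{-d}e^{-c/h^2})$. Thus the mean is $Q(v)+O(h)$.

*Claim 5: fluctuation.* Put $Y=|\epsilon|^2/\sigma^2$, with $Y=0$ if $\sigma=0$. We have $|Z^\perp|\le|\zeta|+Ch|\xi|^2$. By (11) and (12), any derivative $V$ of order at most three of $K_1(v-Z)Z^\perp$ satisfies

$$|V|\le C(s+h)(1+Y)e^{-|v-Z|^2/4}.$$

For $k\ge2$, (12) gives $e^{-k|v-Z|^2/4}\le Ce^{-|\xi|^2/9+Y/3}$. Also $(1+Y)^k\le C^kk!\,e^{2Y/3}$. Therefore

$$\mathrm E|V|^k\le C^kk!\,(s+h)^kh^d.$$

By (8) and (9), $\|\beta-\mathrm E\beta\|_{C^3}\le C(s+h)\sqrt{\log n/N}\le C\eta h$.

*Claim 5: mean.* Split $Z^\perp=\xi^\perp+\zeta^\perp$. Let $J$ be the reflection in $T$, and let $\zeta^*$ be the reflection of $\zeta$ in the tangent space at $\tilde x$. Then

$$|J\xi-\xi|\le Ch|\xi|^2,\qquad|J\zeta-\zeta^*|\le Ch|\xi||\zeta|.$$

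Since $K_1$ is radial and $Jv=v$, Assumption 2.3 gives

$$2\,\mathrm E\big[K_1(v-\xi-\zeta)\zeta^\perp\big]=\mathrm E\big[K_1(v-\xi-\zeta^*)(\zeta^*)^\perp-K_1(v-J\xi-J\zeta)(J\zeta)^\perp\big].$$

By (11) and (12), the integrand on the right has $C^3$ norm at most

$$Ch(1+|\xi|)^2|\zeta|(1+|\zeta|)\,e^{-|\xi|^2/9+|\zeta|^2/3}.$$

The mean of this bound is at most $Csh^{d+1}$. In the same way, replacing $K_1(v-Z)\xi^\perp$ by $\Phi(v-\xi)\xi^\perp$ changes its mean by at most $C(s+1/m)h^{d+1}$. Hence, in $C^3$,

$$\mathrm E\beta=h^{-d}\,\mathrm E[\Phi(v-\xi)\xi^\perp]+O(\eta h).$$

In the chart, $\xi^\perp=g(u)$, and the computation used for Claim 4 shows that the first term is $\beta_0+O(h^2)$. ∎

From now on we work on the event of Lemma B.1.

### B.3. No Ridge Points Away from the Manifold.

**LEMMA B.2.** *For fixed $q\le0$ and $A,n_0$ large, every point of $\hat R$ is at distance less than $h$ from $\mathcal M$.*

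**Proof.** Let $x\in\hat R$, take $y$ to be a nearest point, and write $x=y+hz$ with $|z|=t$. Theorem 4.2 applies with $\delta=2\sigma\sqrt{\log n}\le r$ and gives

$$t\le3(1+\kappa^{-1/2})\big(2s\sqrt{\log n}+16mh/\tau\big).$$

If $q=0$, then $\kappa^{-1/2}\le\sqrt m$ and $s\le1/(A\log^{3/2}n)$. Thus $t\le C/A+o(1)<1$.

Let $q<0$, and suppose that $t\ge1$. Since $\kappa\ge|q|$, we have $t\le C\sqrt{\log n}$, so $(t+2)^2\le m$ for large $n$. Because $k(u)\ge e^{-2u}$ for $u\le m/2$, Claim 2 gives

$$P(z)\ge ce^{-(t+2)^2}\ge ce^{-9t^2}.$$

By $K\le\Phi$ and (12),

$$\omega_i=\frac{K(z-Z_i)}{NP(z)}\le\frac CN\exp\Big(10t^2-\frac{|\xi_i|^2}6+\frac{|\zeta_i|^2}2\Big).$$

Claim 3 now gives $\mathrm E_\omega e^{A|\zeta|^2/2}\le Ce^{10t^2}$. By Jensen's inequality, $\mathrm E_\omega|\zeta|^2\le Ct^2/A$. Substituting this into (6) and (7), and dividing by $h$, yields

$$t\le C\Big(\eta t+mh+s\sqrt{\log n/m}\Big)=C\eta t+o(1).$$

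This contradicts $t\ge1$ when $A$ and $n$ are large. ∎

### B.4. The Ridge Near the Manifold.

Let $\bar g(v)=(2\pi)^{-d/2}\int_Tg(v+u)\Phi(u)\,du$.

**LEMMA B.3.** *In either case of Theorem 3.1, the rescaled ridge in $\mathcal C$ is the graph of a $C^{m-3}$ map $\gamma$ on $\{|v|\le L\}$, and $\|\gamma\|_{C^2}\le Ch$. In case (ii), $\|\gamma-\bar g\|_{C^2}\le C\eta h$.*

**Proof.** Put $\ell=\log P$. The gradient and Hessian of $f_q\circ P$ are positive multiples of $\nabla\ell$ and

$$H=\nabla^2\ell+q\,\nabla\ell\,\nabla\ell^T.$$

*Step 1: the eigengap.* The function $Q$ is bounded below and has bounded derivatives. By Claim 4, $\ell$ is within $C\eta$ of $\ell_0=\log Q(v)-|w|^2/2$ in $C^5(\mathcal C)$.

In case (i), put $H_0=\nabla^2\ell_0$ and $\eta'=\eta+|q|$. Then $H_0$ is block diagonal, with normal block $-I$ and tangent block $\Sigma(v)-I$. Here $\Sigma(v)$ is the covariance of the probability density proportional to $\Phi(v-u)\varrho(u)$. That density is at least $\rho_-/\rho_+$ times the $N(v,I)$ density, so $\Sigma(v)\succeq(\rho_-/\rho_+)I$.

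In case (ii), put $c_y=(2\pi)^{d/2}\rho(y)$. By uniform continuity and dominated convergence, for large $n$ and all $y$,

$$\|Q-c_y\|_{C^5}\le\eta,\qquad\|\beta_0-c_y\bar g\|_{C^3}\le\eta h. \tag{13}$$

In this case let $H_0$ have tangent block $0$ and normal block $-I+qww^T$, and put $\eta'=\eta$.

In both cases $\|H-H_0\|_{C^3}\le C\eta'$. The normal eigenvalues of $H_0$ are at most $-1$, and its tangent eigenvalues are at least $-1+\rho_-/\rho_+$. In case (i) the constants in this proof are uniform over $q\in[-1,0]$. We may thus make $C\eta'$ as small as needed by choosing $q_0$ and $A$.

It follows that $\lambda_{d+1}(H)<0$ and $\lambda_d(H)-\lambda_{d+1}(H)\ge c$. Let $\Pi^\perp(H)$ project onto the last $D-d$ eigenvectors. Writing it as a contour integral of the resolvent shows that its derivatives in $H$, of each fixed order, are bounded in operator norm independently of $D$. Hence

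$$\|\Pi^\perp(H)-\Pi_y^\perp\|_{C^3}\le C\eta'.$$

*Step 2: solving the ridge equation.* Define $G=\Pi_y^\perp\,\Pi^\perp(H)\nabla\ell$. The map $\Pi_y^\perp$ is injective on the range of $\Pi^\perp(H)$, so the ridge in $\mathcal C$ is exactly $\{G=0\}$. Moreover,

$$\|G+w\|_{C^3(\mathcal C)}\le C\eta'.$$

For each $v$, the map $w\mapsto w+G(v,w)$ is therefore a contraction of the unit ball. It has a unique fixed point $\gamma(v)$. Since $K\in C^{m-1}$, the implicit function theorem gives $\gamma\in C^{m-3}$ and $\|\gamma\|_{C^2}\le C\eta'$.

Integrating $\partial_wG$ along the segment from $0$ to $w$, we can write

$$G(v,w)=G(v,0)-(I+U(v,w))\,w,\qquad\|U\|_{C^2}\le C\eta'.$$

Thus $\gamma=(I+U(v,\gamma))^{-1}G(v,0)$, and

$$\|\gamma-G(\cdot,0)\|_{C^2}\le C\eta'\,\|G(\cdot,0)\|_{C^2}. \tag{14}$$

*Step 3: gaining the factor $h$.* Let $b(v)=\nabla_w\ell(v,0)=\beta(v)/P(v,0)$. By (10) and Claim 5, $\|b\|_{C^3}\le Ch$.

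On $\{w=0\}$, the off-diagonal block of $H$ is $Db+q\,b\,(\nabla_v\ell)^T$, which is $O(h)$ in $C^2$. The block-diagonal part of $H$ is within $C\eta'$ of $H_0$, so its lower spectral projection is exactly $\Pi_y^\perp$. Integrating the derivative of $\Pi^\perp(\cdot)$ along the segment from this block-diagonal part to $H$ gives

$$\|\Pi^\perp(H(\cdot,0))-\Pi_y^\perp\|_{C^2}\le Ch.$$

Therefore

$$\|G(\cdot,0)-b\|_{C^2}\le Ch\,\|\nabla\ell(\cdot,0)\|_{C^2}. \tag{15}$$

By (14) and (15), $\|\gamma\|_{C^2}\le Ch$.

In case (ii), (13) and Claims 4 and 5 give $\|\nabla\ell(\cdot,0)\|_{C^2}\le C\eta$ and $\|b-\bar g\|_{C^2}\le C\eta h$. The last assertion follows from (14) and (15). ∎

### B.5. Completion of the Proof.

*Topology.* By Lemmas B.2 and B.3, $\hat R$ consists of exactly one point $y+h\gamma_y(0)$ in each normal disk of radius $h$, and of nothing else. Near each such point it is a $C^{m-3}$ graph transverse to that disk. Hence $\hat R$ is an embedded submanifold, and $\pi:\hat R\to\mathcal M$ is a bijective local $C^1$ diffeomorphism. In particular, $\hat R$ is compact. The maps $y\mapsto y+th\gamma_y(0)$, $0\le t\le1$, form an isotopy from $\mathcal M$ to $\hat R$.

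*Distance.* We have $\mathrm{Haus}(\hat R,\mathcal M)\le h\sup_y|\gamma_y(0)|\le Ch^2$. Furthermore, (10) gives

$$|\bar g(0)|\le\frac{dh}{2\tau}(1+Ch),\qquad\|D\bar g(0)\|\le C_0h,\qquad\sup_{|v|\le L}\|D^2\bar g(v)\|\le\frac h\tau(1+Ch), \tag{16}$$

where $C_0$ does not depend on $L$. With Lemma B.3, this proves the distance bound in (ii).

*Reach.* Suppose that, for every $y$,

$$|\gamma(0)|\le C_1h,\qquad\|D\gamma(0)\|\le C_1h,\qquad\sup_{|v|\le L}\|D^2\gamma(v)\|\le C_2h.$$

Take distinct $a,a'\in\hat R$, and put $y=\pi(a)$ and $t=|a'-a|$. Applying (G1) to $y$ and $\pi(a')$ gives

$$|(a'-a)^\perp|\le\frac{(t+2C_1h^2)^2}{2\tau}+2C_1h^2. \tag{17}$$

If $t\le Lh$, then (17) shows that $a'\in y+h\mathcal C$, so $a'$ lies on the graph of $\gamma$. Taylor's formula gives

$$\frac{2\,\mathrm{dist}(a'-a,T_a\hat R)}{t^2}\le C_2.$$

If $t>Lh$, then $\mathrm{dist}(a'-a,T_a\hat R)\le|(a'-a)^\perp|+C_1ht$, and (17) gives

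$$\frac{2\,\mathrm{dist}(a'-a,T_a\hat R)}{t^2}\le\frac{(1+2C_1h)^2}\tau+\frac{6C_1}L.$$

By (G1), $1/\mathrm{reach}(\hat R)$ is at most the larger of these two bounds.

In case (i), take $L=1$. In case (ii), once $\eta$ is small, (16) and Lemma B.3 allow a constant $C_1$ independent of $L$, and $C_2=1/\tau+C\eta$. Choosing $L$, then $A$, then $n_0$ makes both bounds at most $1/((1-\theta)\tau)$. ∎

## APPENDIX C: PROOFS OF THEOREM 4.3 AND PROPOSITION 3.2

**Proof of Theorem 4.3(a).** We show that the topology of $\mathcal M$ forces a distant critical point, which no transformation can remove.

*Nondegeneracy.* Put $z_i=(x-x_i)/h$. The derivative of $\nabla\hat p_G(x)$ with respect to $x_i$ is a nonzero multiple of $I-z_iz_i^T$. Its range contains the orthogonal complement of $z_i$. These ranges span $\mathbb R^D$ unless the data are collinear. By parametric transversality, all critical points of $\hat p_G$ are almost surely nondegenerate.

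*The gradient on the boundary of the tube.* Let $x=y+t\nu$, where $\nu$ is a unit normal at $y\in\mathcal M$, and let $\delta=\max_i|\epsilon_i|$. The open ball $B(y+\tau\nu,\tau)$ misses $\mathcal M$, so

$$|x_i-x|^2\ge(\tau-\delta)^2-(\tau-t)^2+2(\tau-t)\langle x_i-x,\nu\rangle.$$

Thus $\langle x_i-x,\nu\rangle\ge-t/2$ implies $|x_i-x|^2\ge\tau t-2\tau\delta$.

Fix $t<t_1<t_2<\sqrt{\tau t}$. With probability tending to one, $\tau t-2\tau\delta\ge t_2^2$, and every such $x$ has at least $cn$ observations within distance $t_1$. Then, for small $h$,

$$\sum_i\Phi(z_i)\langle x_i-x,\nu\rangle\le n\Big(-\frac{ct}2e^{-t_1^2/2h^2}+Ce^{-t_2^2/2h^2}\Big)<0.$$

So the gradient points into the tube $\mathcal T=\{\mathrm{dist}(\cdot,\mathcal M)\le t\}$ along its boundary. It also points inward on any large sphere enclosing the data.

*Counting critical points.* Let $W$ be the region between such a sphere and $\partial\mathcal T$. Gradient ascent enters $W$ through the sphere and leaves through $\partial\mathcal T$. By the Morse inequalities for an isolating block (Conley and Zehnder, 1984), the number of critical points in $W$ with exactly $j$ positive Hessian eigenvalues is at least

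$$\dim H_j(W,\partial\mathcal T)=\dim H_j(\mathbb R^D,\mathcal M)=\dim\tilde H_{j-1}(\mathcal M).$$

By hypothesis this is positive for some $j\le d$. At such a critical point $\lambda_{d+1}<0$. Composing with $f$ leaves the gradient zero and multiplies the Hessian by a positive number, so the point lies in $R(f\circ\hat p_G)$. ∎

**Proof of Theorem 4.3(b).** Choose an origin that is not an observation, let $x_1$ be an observation of largest norm, and put $x_*=x_1+rx_1/|x_1|$. Every observation distinct from $x_1$ is at distance more than $r$ from $x_*$.

Near $x_*$ and inside $B(x_1,r)$, we therefore have $f_q\circ\hat p=\psi(|x-x_1|^2)$, where $\psi(u)$ is a positive multiple of $(1-u/r^2)^{mq}$. The Hessian is

$$2\psi'I+4\psi''(x-x_1)(x-x_1)^T,$$

and $\psi'<0<\psi''$ because $mq>1$. The gradient spans the top eigenspace, and all other eigenvalues are negative. This whole open set lies in $\hat R$.

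By Claim 2 of Lemma B.1, every point of $\mathcal M$ is within $2h$ of an observation. Hence $\mathrm{dist}(x_*,\mathcal M)\ge r-2h\ge r/2$. Since $x_*$ is in the closure of $\hat R$, the bound follows. ∎

**Proof of Theorem 4.3(c).** Let the density take the values $\rho_-$ and $\Lambda\rho_-$ on two complementary hemispheres, and let $y$ lie on the equator. Up to a constant factor and a vanishing $C^2$ error,

$$Q(v)=1+(\Lambda-1)\Psi(v_1),$$

where $\Psi$ is the standard normal distribution function and $e_1$ points across the equator.

Put $t=\sqrt{2/|q|}$. We have $(\log\Psi)''<0$ and $(\log\Psi)'(-t)>t$. For $\Lambda$ large it follows that, at $v=-te_1$,

$$\partial_1\log Q>0,\qquad\partial_1^2\log Q+q(\partial_1\log Q)^2<-2.$$

Let $\ell_0=\log Q-|w|^2/2$ and $z_*=(-te_1,0)$. At $z_*$, the gradient of $\ell_0$ is an eigenvector of $\nabla^2\ell_0+q\nabla\ell_0\nabla\ell_0^T$ with eigenvalue below $-2$. All other eigenvalues are $0$ or $-1$.

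Apply Claim 4 of Lemma B.1 with $L=t+1$ and $A$ large. On a ball of fixed radius about $z_*$, the gradient $\nabla\ell$ is nonzero and its Rayleigh quotient for $H$ is below $-3/2$, whereas $\lambda_d(H)>-3/2$. At a ridge point the quotient would be at least $\lambda_d(H)$, so this ball contains no ridge point. Since $y+hz_*$ is within $O(h^2)$ of $\mathcal M$, the Hausdorff error is at least $ch$. ∎

**Proof of Proposition 3.2.** We use bump alternatives of the kind found in Kim and Zhou (2015) and Qiao and Yao (2026).

Take the uniform law on the sphere of radius $2\tau$ in $\mathbb R^{d+1}\subset\mathbb R^D$, with noise $N(0,\sigma^2I_{d+1}/(4d+4))$. For small $t$, choose $J\asymp t^{-d}$ disjoint caps of radius $t$. Push any subset of them outward by a smooth bump of height $c_1t^2$, and transport the law by this deformation.

For small $c_1$ the reach remains at least $\tau$ (Federer, 1959, Theorem 4.19). The densities are uniformly Lipschitz and lie in $[\rho_-,\rho_+]$. Different subsets give manifolds at Hausdorff distance at least $c_1t^2$.

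First let $t=c_2(\log n/n)^{1/d}$ with $c_2$ small, and push each cap independently with probability $1/2$. The expected number of caps containing no latent point tends to infinity, and these events are negatively correlated. Hence some cap is empty with probability tending to one. Switching the first empty cap leaves the data unchanged. The error is therefore at least $c_1t^2/2$ with probability at least $1/2-o(1)$.

Next, for $\sigma>0$, let $t=(\sigma^2\log n/n)^{1/(d+4)}$ and push one cap only. By convexity, the Kullback–Leibler divergence of the sample from the unperturbed model is at most

$$Cc_1^2\,nt^{d+4}/\sigma^2=Cc_1^2\log n\le\tfrac1{10}\log J$$

for small $c_1$. Fano's inequality (Tsybakov, 2009, Theorem 2.5) gives error at least $c_1t^2/2$ with probability bounded below. Taking the larger of the two bounds completes the proof. ∎
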